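# A Short Proof of the Stability of Noisy Metropolis–Hastings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The noisy Metropolis–Hastings algorithm replaces an intractable target density by unbiased estimates, drawn afresh at each step. Medina-Aguayo, Lee and Roberts proved that it inherits geometric ergodicity from the exact chain if the normalised estimates converge uniformly to one in probability and their first negative moments converge uniformly to one. We give a short, self-contained proof. One application of the Cauchy–Schwarz inequality shows that the noisy kernel converges to the exact kernel in operator norm, and the contraction principle finishes the argument. The first condition on the estimates turns out to be redundant, and no drift condition, small set or irreducibility assumption is needed for the noisy chain. The same argument gives their companion theorems, and a bound of optimal order on the bias.

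**Keywords:** Markov chain Monte Carlo; Monte Carlo within Metropolis; Geometric ergodicity; Perturbation of Markov kernels.

## 1 Introduction

### 1.1 Intractable targets and the noisy algorithm

Let $\pi$ be a probability distribution and $q$ a proposal kernel on a measurable space $(\mathcal X,\mathcal B(\mathcal X))$. The Metropolis–Hastings chain, or *marginal chain*, accepts a proposed move from $x$ to $y$ with probability
$$
\alpha(x,y):=\min\{1,r(x,y)\},\qquad r(x,y):=\frac{\pi(dy)\,q(y,dx)}{\pi(dx)\,q(x,dy)}.
$$
Suppose the target density at $x$ can only be estimated. The estimate divided by the true value is the *weight* $W_{x,N}\sim Q_{x,N}$, where $N$ measures computational effort. Weights are assumed strictly positive, with mean one.

The *noisy chain* (O'Neill et al., 2000; Beaumont, 2003) draws independent weights $W\sim Q_{x,N}$ and $U\sim Q_{y,N}$ at each step and multiplies $r(x,y)$ by their ratio. Its acceptance probability is therefore
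$$
\tilde\alpha_N(x,y):=\mathbb E\big[\min\{1,r(x,y)Z\}\big],\qquad Z=Z_{x,y,N}:=U/W.
$$
Write $P$ and $\tilde P_N$ for the two transition kernels. Both chains stay put on rejection, so
$$
(\tilde P_N-P)f(x)=\int q(x,dy)\,\big(\tilde\alpha_N(x,y)-\alpha(x,y)\big)\big(f(y)-f(x)\big). \tag{1}
$$

### 1.2 Geometric ergodicity and earlier results

**Definition 1.1 (Geometric ergodicity).** A $\varphi$-irreducible, aperiodic kernel $P$ with invariant distribution $\pi$ is *geometrically ergodic* if, for some $\theta<1$ and some finite measurable function $M$,
$$
\|P^n(x,\cdot)-\pi\|_{TV}:=\sup_A|P^n(x,A)-\pi(A)|\le M(x)\theta^n\qquad\text{for all }x,n. \tag{2}
$$

Andrieu and Roberts (2009) and Alquier et al. (2016) studied the noisy chain mainly for uniformly ergodic $P$. The geometrically ergodic case is due to Medina-Aguayo, Lee and Roberts (2016), cited below as MLR, with the numbering of the arXiv version. Their proof uses three lemmas, which bound the lower tail of $Z$, the rejection probability and the acceptance probability. These are combined into a drift inequality for $\tilde P_N$. The geometric ergodic theorem of Meyn and Tweedie (2009, Theorem 15.0.1), which rests on splitting and renewal theory, is then applied to $\tilde P_N$. That step also needs the noisy chain to be irreducible and aperiodic, and the small set of $P$ to remain small.

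The work closest to ours is Medina-Aguayo, Rudolf and Schweizer (2020, Proposition 12 and Lemma 14). They bound the relative error of the acceptance probability and deduce that the kernels are close in a weighted norm. Their estimate concerns arithmetic averages and needs moments of orders $2$ and $-2$, so it does not cover the theorem of MLR. Relative error bounds were used earlier to transfer drift conditions (Pillai and Smith, 2014). As we recall, the journal version of MLR remarks that its two conditions on the weights together give such a bound.

The stability of ergodicity under perturbations that are small in operator norm goes back to Kartashov (1986, 1996), and our contraction step is his argument. Ferré, Hervé and Ledoux (2013) treat weaker perturbations through the Keller–Liverani theorem.

### 1.3 Objectives of the article

Our aim is to prove the main theorem of MLR, their Theorem 3.2, in full and without any ergodic theorem. The new observation is that the hypothesis on negative moments controls both $\mathbb E[Z]$ and $\mathbb E[Z^{-1}]$, while
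$$
Z-2+Z^{-1}=(Z-1)^2/Z .
$$
This forces $Z$ to be close to one in mean, which is all that the contraction argument needs.

### 1.4 Outline of the paper

Section 2 gives an example. Section 3.1 proves the main theorem, using one lemma about the marginal chain that is proved in Appendix A.1. The rest of Section 3 treats other hypotheses, and Section 4 treats the invariant distribution.

## 2 A motivating example

The quantity governing the analysis is
$$
m_N:=\sup_{x\in\mathcal X}\mathbb E\big[W_{x,N}^{-1}\big],
$$
which is at least one by Jensen's inequality. To see it arise, let $\mathcal X=\{0,1\}$ and $\pi=(2/3,1/3)$, and let $q(x,\cdot)$ be uniform. Take $W_{1,N}=1$ and any weight $W_{0,N}\ge 1/2$. Then
$$
\tilde\alpha_N(0,1)=m_N/2=m_N\,\alpha(0,1),\qquad \tilde\alpha_N(1,0)=1=\alpha(1,0).
$$
The noisy invariant distribution $\tilde\pi_N$ gives mass $m_N/(m_N+2)$ to the state $1$, so
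$$
\|\tilde\pi_N-\pi\|_{TV}=\frac{2(m_N-1)}{3(m_N+2)}.
$$
Here $m_N$ determines both the relative error in $\alpha$ and the bias. We show that it controls both in general.

## 3 Inheritance of geometric ergodicity

We keep the labels that MLR give to their assumptions.

> **(P1)** The kernel $P$ is geometrically ergodic, with a measurable drift function $V:\mathcal X\to[1,\infty)$ and a small set $C$. That is, for some $\lambda\in(0,1)$, $b<\infty$, $n_0\ge1$, $\varepsilon>0$ and probability measure $\nu$,
> $$PV\le\lambda V+b\mathbf 1_C,\qquad P^{n_0}(x,\cdot)\ge\varepsilon\nu\quad\text{for }x\in C. \tag{3}$$

For a signed measure $\mu$ and a signed kernel $T$, put
$$
\|\mu\|_V:=\sup_{|f|\le V}|\mu(f)|=|\mu|(V),\qquad \|T\|:=\sup_{x}\frac{\|T(x,\cdot)\|_V}{V(x)} .
$$
The first norm is complete and dominates total variation. The second is the operator norm of $\mu\mapsto\mu T$, and so is submultiplicative. By (3), $\|P\|\le1+b$. We write $L:=2+b$ and $\Pi(x,\cdot):=\pi$.

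### 3.1 A condition on the negative moment

> **(W1)** For every $\delta>0$, $\ \sup_x\mathbb P[\,|W_{x,N}-1|\ge\delta\,]\to0$ as $N\to\infty$.

> **(W2)** $m_N\to1$ as $N\to\infty$.

Theorem 3.2 of MLR states that (P1), (W1) and (W2) make the noisy chain geometrically ergodic for all large $N$. It is contained in the following result.

**Theorem 3.1.** *Under (P1) and (W2), there are $N_0$, $R<\infty$ and $\tau<1$ such that each $\tilde P_N$ with $N\ge N_0$ has an invariant distribution $\tilde\pi_N$ satisfying*
$$
\|\tilde P_N^n(x,\cdot)-\tilde\pi_N\|_V\le RV(x)\tau^n\qquad\text{for all }x\in\mathcal X,\ n\ge0. \tag{4}
$$
*In particular, these noisy chains are irreducible, aperiodic and geometrically ergodic.*

We need one fact about the marginal chain.

**Lemma 3.1.** *Under (P1), $\pi(V)<\infty$ and $\|P^k-\Pi\|\le 1/4$ for some $k\ge1$.*

This is standard (Meyn and Tweedie, 2009, Chapter 16). Since convergence of $P^n$ to $\pi$ is part of the hypothesis, it also has a short direct proof, given in Appendix A.1.

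*Proof of Theorem 3.1.* **The kernels converge.** For $z>0$, the number $\min\{1,rz\}$ lies between $\min\{1,r\}=\alpha$ and $\min\{z,rz\}=\alpha z$. Hence
$$
\big|\min\{1,rz\}-\alpha\big|\le\alpha\,|z-1|. \tag{5}
$$
Since $U$ and $W$ are independent with mean one, both $\mathbb E[Z]$ and $\mathbb E[Z^{-1}]$ are at most $m_N$. By Cauchy–Schwarz,
$$
\big(\mathbb E|Z-1|\big)^2\le\mathbb E[Z]\;\mathbb E\big[Z-2+Z^{-1}\big]\le2m_N(m_N-1)=:\epsilon_N^2. \tag{6}
$$
Thus $|\tilde\alpha_N-\alpha|\le\epsilon_N\alpha$. For $|f|\le V$, (1) now gives $|(\tilde P_N-P)f|\le\epsilon_N(PV+V)$, so
$$
\|\tilde P_N-P\|\le L\epsilon_N\to0 .
$$

**A power of the noisy kernel contracts.** Take $k$ from Lemma 3.1. By submultiplicativity, $\|\tilde P_N^k-P^k\|\to0$. So there is $N_0$ such that $\|\tilde P_N\|\le L$ and $\|\tilde P_N^k-\Pi\|\le1/2$ for $N\ge N_0$. Let $\mu,\mu'$ lie in the complete metric space of probability measures with finite $V$-norm. Since $(\mu-\mu')\Pi=0$,
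$$
\|(\mu-\mu')\tilde P_N^k\|_V=\|(\mu-\mu')(\tilde P_N^k-\Pi)\|_V\le\tfrac12\|\mu-\mu'\|_V. \tag{7}
$$
By the contraction principle, $\tilde P_N^k$ has a unique fixed point $\tilde\pi_N$ in this space. The measure $\tilde\pi_N\tilde P_N$ is also a fixed point, so $\tilde\pi_N$ is invariant for $\tilde P_N$.

The identity $\tilde\pi_N=\pi+\tilde\pi_N(\tilde P_N^k-\Pi)$ gives $\tilde\pi_N(V)\le2\pi(V)$. For $n=jk+i$ with $0\le i<k$, (7) then yields
$$
\|(\delta_x-\tilde\pi_N)\tilde P_N^n\|_V\le L^i\,2^{-j}\big(V(x)+2\pi(V)\big).
$$
This is (4), with $\tau=2^{-1/k}$ and $R=2L^k(1+2\pi(V))$. Finally, if $\tilde\pi_N(A)>0$, then for every $x$ we have $\tilde P_N^n(x,A)>0$ for all large $n$. So the chain is $\tilde\pi_N$-irreducible and aperiodic. ∎

### 3.2 A condition on the proposal

Theorem 3.3 of MLR replaces (W2) by an assumption on $q$.

> **(P1\*)** (P1) holds, and $qV\le KV$ for some $K<\infty$.

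**Theorem 3.2.** *The conclusions of Theorem 3.1 also hold under* (P1\*) *and* (W1).

*Proof.* The contraction step used only (P1) and $\|\tilde P_N-P\|\to0$, so it suffices to check this limit. The left side of (5) is at most one, whence
$$
|\tilde\alpha_N-\alpha|\le\eta_N:=\sup_{x,y}\mathbb E\big[\min\{1,|Z-1|\}\big].
$$
By (1), $\|\tilde P_N-P\|\le(K+1)\eta_N$. If $U$ and $W$ are both within $\delta\le1/2$ of one, then $|Z-1|\le4\delta$. Therefore $\eta_N\le4\delta+2\sup_x\mathbb P[\,|W_{x,N}-1|\ge\delta\,]$, and (W1) gives $\eta_N\to0$. ∎

### 3.3 Remarks on the assumptions

*Remark 3.1.* Condition (W2) implies (W1). Indeed, the first inequality in (6), applied to $W_{x,N}$ in place of $Z$, gives $(\mathbb E|W_{x,N}-1|)^2\le m_N-1$.

*Remark 3.2.* One may allow $V$ to be infinite outside a non-empty set $S$. By (3), $S$ is absorbing for $P$, so $\pi(S)=1$ by (2). It is also absorbing for $\tilde P_N$, because $\tilde\alpha_N$ vanishes wherever $\alpha$ does. The proofs then apply on $S$ and give (4) there. This is the almost-everywhere conclusion that the drift criterion in MLR provides for such a $V$.

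## 4 Convergence of the invariant distribution

Throughout this section we assume the hypotheses of either Theorem 3.1 or Theorem 3.2, and take $N\ge N_0$. In both cases $\eta_N\to0$ and $\|\tilde P_N-P\|\to0$.

### 4.1 Convergence in norm

MLR deduce convergence of $\tilde\pi_N$ from simultaneous geometric ergodicity (Roberts, Rosenthal and Schwartz, 1998), for which they add an assumption. As in their proof, $C$ here is the set in (P1).

> **(P2)** For some $\varepsilon'>0$ and probability measure $\nu'$, $\ \alpha(x,y)q(x,dy)\ge\varepsilon'\nu'(dy)$ for all $x\in C$.

The next result contains their Theorem 4.1, and shows that the two limits do not require (P2).

**Theorem 4.1.** *As $N\to\infty$:*

1. $\sup_x\|\tilde P_N(x,\cdot)-P(x,\cdot)\|_{TV}\to0$.
2. $\|\tilde\pi_N-\pi\|_V\to0$.
3. *Under (P2), $P$ and all $\tilde P_N$ with $N$ large satisfy (3) with the same function, set and constants. That is, they are simultaneously geometrically ergodic.*

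*Proof.* By (1) with $f=\mathbf 1_A$, the supremum in part 1 is at most $\eta_N$.

For part 2, telescoping gives, for every $n$,
$$
\tilde\pi_N-\pi=(\tilde\pi_N-\pi)\tilde P_N^n+\sum_{i=0}^{n-1}(\pi\tilde P_N-\pi)\tilde P_N^i. \tag{8}
$$
Taking $n=k$ and using (7), we obtain
$$
\|\tilde\pi_N-\pi\|_V\le2kL^k\,\|\pi\tilde P_N-\pi\|_V. \tag{9}
$$
Since $\pi=\pi P$, the last norm is at most $\pi(V)\|\tilde P_N-P\|$, which tends to zero.

For part 3, we have $\tilde P_NV\le(\lambda+\|\tilde P_N-P\|)V+b\mathbf 1_C$. Also $\min\{1,rz\}\ge\alpha\min\{1,z\}$, so $\tilde\alpha_N\ge(1-\eta_N)\alpha$. For large $N$, (3) therefore holds with $(\lambda,n_0,\varepsilon,\nu)$ replaced by $((1+\lambda)/2,\,1,\,\varepsilon'/2,\,\nu')$. ∎

### 4.2 Rates of convergence

Part 1 below is Theorem 4.2 of MLR, without (P2). Part 2 has optimal order, by the example in Section 2.

**Theorem 4.2.**

1. *If $\sup_x\|\tilde P_N(x,\cdot)-P(x,\cdot)\|_{TV}\le1/h_N$ with $h_N\to\infty$, then $\|\tilde\pi_N-\pi\|_{TV}=O(h_N^{-1}\log h_N)$.*
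2. *Under (P1) and (W2), $\ \|\tilde\pi_N-\pi\|_V\le2kL^k\pi(V)\,(m_N-1)$.*

Part 2 depends on a cancellation between moves in opposite directions, proved in Appendix A.2.

**Lemma 4.1.** *If $m_N<\infty$, then $|\pi\tilde P_N(A)-\pi(A)|\le(m_N-1)\pi(A)$ for every $A\in\mathcal B(\mathcal X)$.*

*Proof of Theorem 4.2.* By (8) and (4), $\|\tilde\pi_N-\pi\|_{TV}\le R\pi(V)\tau^n+n/h_N$. As in MLR, part 1 follows by balancing the two terms: take $n=\lceil\log h_N/\log(1/\tau)\rceil$.

Lemma 4.1 gives $\|\pi\tilde P_N-\pi\|_V\le(m_N-1)\pi(V)$, and part 2 follows from (9). ∎

For arithmetic averages the rate becomes explicit. The proof is again in Appendix A.2.

**Proposition 4.1.** *Let $W_{x,N}$ be the average of $N$ independent copies of $W_{x,1}$. Suppose that $v:=\sup_x\operatorname{Var}(W_{x,1})<\infty$ and that $c:=\sup_x\mathbb E[W_{x,\ell}^{-2}]<\infty$ for some $\ell$. Then*
$$
m_N-1\le \frac{vcN}{(N-1)^2}\qquad\text{for }N>\ell.
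$$
*Consequently, under (P1), $\|\tilde\pi_N-\pi\|_V=O(1/N)$.*

Under moment conditions of this kind, Medina-Aguayo, Rudolf and Schweizer (2020) obtain the order $N^{-1/2}$ for the $n$-step distributions. The order $1/N$ for the bias was put forward by Nicholls, Fox and Muir Watt (2012), who couple the noisy chain to an exact one under a normal approximation.

## 5 Discussion

The main theorem of MLR reduces to the three inequalities (5), (6) and (7). Two things make the proof shorter. First, (6) bounds the error in both directions at once, so tail estimates and a separate treatment of rejections are unnecessary. Second, the property passed from $P$ to $\tilde P_N$ is a contraction, which produces the invariant distribution and the geometric rate directly. A drift inequality yields them only through an ergodic theorem, whose other hypotheses must be assumed or checked for the noisy chain.

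Like the original results, ours require control of the weights that is uniform in $x$. This cannot simply be omitted: MLR exhibit arithmetic averages for which the noisy chain is transient for every $N$.

## A Proofs

### A.1 Section 3

*Proof of Lemma 3.1.* We may assume that $V$ is bounded on $C$, because (3) still holds with $C\cap\{V\le2b/(1-\lambda)\}$ in place of $C$ and $(1+\lambda)/2$ in place of $\lambda$. After this change, put $B:=b/(1-\lambda)$. Iterating the drift inequality gives $P^nV\le\lambda^nV+B$. By (2), $\pi(\min\{V,t\})\le B$ for every $t$, so $\pi(V)\le B$.

The distance $d_n(x):=\|P^n(x,\cdot)-\pi\|_{TV}$ is non-increasing in $n$, so $a_n:=\sup_Cd_n$ decreases to a limit $a$. We claim that
$$
d_{n+j}\le a_n+\lambda^jV\qquad\text{for all }n,j\ge0. \tag{10}
$$
This is clear on $C$, and it holds everywhere for $j=0$. For $x\notin C$, induction on $j$ gives
$$
d_{n+j+1}(x)\le P(a_n+\lambda^jV)(x)\le a_n+\lambda^{j+1}V(x).
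$$

For $x\in C$, the measure $P^{n_0}(x,\cdot)$ is $\varepsilon\nu$ plus a non-negative remainder of mass $1-\varepsilon$. Applying (2) to the first part and (10) to the remainder,
$$
a\le a_{n_0+n+j}\le\varepsilon\,\nu\big(\min\{1,M\theta^{n+j}\}\big)+(1-\varepsilon)a_n+\lambda^j\big(\sup\nolimits_CV+B\big).
$$
Let $j\to\infty$, using dominated convergence, and then let $n\to\infty$. This gives $a\le(1-\varepsilon)a$, so $a=0$.

Finally, let $\mu:=P^{2n}(x,\cdot)-\pi$. Then $|\mu|(V)\le(1+2B)V(x)$, and (10) gives $|\mu|(\mathcal X)\le2(a_n+\lambda^n)V(x)$. Since $\|\mu P^n\|_V\le|\mu|(\lambda^nV+B)$,
$$
\|P^{3n}-\Pi\|\le(1+2B)\lambda^n+2B(a_n+\lambda^n)\to0. \qquad ∎
$$

### A.2 Section 4

*Proof of Lemma 4.1.* Let $g(x,y)$ be the density of $\pi(dx)q(x,dy)$ with respect to the symmetric measure $\sigma(dx,dy):=\pi(dx)q(x,dy)+\pi(dy)q(y,dx)$. Abbreviate $g=g(x,y)$ and $g'=g(y,x)$, so that $r=g'/g$ holds $\sigma$-a.e. on $\{g>0\}$. Put $F(x,y):=g(x,y)\tilde\alpha_N(x,y)$.

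Since $Z_{y,x,N}$ has the law of $1/Z_{x,y,N}$, we have $\sigma$-a.e.
$$
\begin{aligned}
F(x,y)-F(y,x)&=\mathbb E\big[\min\{g,g'Z\}-\min\{g/Z,g'\}\big]\\
&=\mathbb E\big[(Z-1)\min\{g/Z,g'\}\big]\\
&\le\mathbb E[Z-1]\,\min\{g,g'\}.
\end{aligned}
$$
The inequality holds because $z\mapsto\min\{g/z,g'\}$ is non-increasing. Using $\mathbb E[Z]\le m_N$ and exchanging $x$ and $y$, we get $|F(x,y)-F(y,x)|\le(m_N-1)g(x,y)$. The lemma now follows from
$$
\pi\tilde P_N(A)-\pi(A)=\int\mathbf 1_A(x)\big(F(y,x)-F(x,y)\big)\,\sigma(dx,dy). \qquad ∎
$$

*Proof of Proposition 4.1.* Write $NW_{x,N}=\xi+Y$, where $\xi$ is the first summand and $Y$ is the sum of the others. The average $Y/(N-1)$ is the mean of its sub-averages of length $\ell$, so Jensen's inequality gives $\mathbb E[Y^{-2}]\le c/(N-1)^2$. Use exchangeability, and then subtract $\mathbb E[(1-\xi)/(1+Y)]=0$:
$$
\mathbb E\big[W_{x,N}^{-1}\big]-1=N\,\mathbb E\Big[\frac{1-\xi}{\xi+Y}\Big]=N\,\mathbb E\Big[\frac{(1-\xi)^2}{(\xi+Y)(1+Y)}\Big]\le Nv\,\mathbb E\big[Y^{-2}\big].
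$$
This proves the bound on $m_N$. In particular (W2) holds, and part 2 of Theorem 4.2 gives the last claim. ∎
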